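\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\xb}{\mathbf x}
\newcommand{\tv}{\widetilde v}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Hcal}{\mathcal H}

\begin{document}

\title{A Sharp Damping Threshold for One-Step CAV Platooning MPC\\ under Safety Distance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the safety distance constraints in the platoon centered model predictive control (MPC) of Shen, Kammara and Du can, by themselves, keep a platoon from settling. We assume that the leader has constant speed, that the desired spacing is safe at this speed, and that the reaction time is at least the sampling time. The three weights of each vehicle define a damping ratio. For horizon one, with the safety constraints as the only constraints, we prove global exponential stability whenever all damping ratios are at least one. For weights taken from a fixed finite set, the overshoot is bounded independently of the platoon length $n$, and the decay rate has the optimal order $1/n$. The threshold one cannot be lowered. For every $\xi\in(0,1)$ and $n\ge3$ there are weights, with one damping ratio equal to $\xi$ and the others equal to one, under which an open set of safe initial states oscillates forever, for every strictly safe desired spacing. We also treat acceleration and speed limits and any horizon, provided the later-stage weights are small. In that setting, stability holds on a ball independent of the safety margin, and the oscillations persist for small margins. A quantitative form of the stability condition covers the horizon-one weights published with the model.
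\end{abstract}

\noindent\textit{Keywords}: Connected and autonomous vehicle, car following control, model predictive control, safety constraint, closed loop stability, traffic oscillation

\section{Introduction}

Platooning lets connected and autonomous vehicles (CAVs) travel at short spacing by coordinating their accelerations. In the platoon centered approach, one optimization problem determines the inputs of all vehicles. Its objective function pulls each gap toward a desired constant value, and its constraints keep each gap above a safety distance that grows with speed. Road capacity is gained by choosing these two distances close to each other. The safety constraints then become active after modest disturbances, so their effect on the closed loop matters.

Platoon centered model predictive control (MPC) of this type was developed by Gong, Shen and Du \cite{GSD}. Shen, Kammara and Du \cite{SKD} introduced diagonal weights, which permit fully distributed computation and decouple the constraint free closed loop into one planar system per gap. Both papers prove Schur stability with the constraints removed, and \cite{SKD2} proves local input-to-state stability under nonlinear vehicle dynamics. Other platoon MPC schemes secure stability through terminal constraints \cite{Zheng}, which the model of \cite{SKD} does not have. No general test can decide the matter, since global stability of constrained linear MPC is undecidable even at horizon one \cite{Lofberg}.

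The closest results on active constraints concern safety filters in continuous time. Like a one-step MPC, such a filter projects a nominal input onto a set of safe inputs. Mestres, Chen, Dall'Anese and Cort\'es \cite{MCDC} exhibit spurious equilibria, unbounded trajectories, and a limit cycle on a spherical obstacle. Linear systems with an affine constraint are studied in \cite{MMA1}. For several affine constraints, \cite{MMA2} obtains global exponential stability from a quadratic Lyapunov function common to all active sets. A platoon of $n$ vehicles has up to $2^n$ active sets, and such a function need not exist in the cases proved stable below (cf. Remark~\ref{rem:modes}). It is also known that input saturation can produce periodic solutions in a discrete-time double integrator \cite{YSS}. No input saturates in our examples.

In this paper, we ask for which weights of \cite{SKD} the safety constraints preserve convergence, and whether they can sustain an oscillation behind a leader moving at constant speed. We are not aware of an earlier treatment of this question. Let $\alpha_i,\beta_i,\zeta_i$ be the first-stage weights on the spacing error, relative speed and relative acceleration of vehicle $i$, and let $\tau$ be the sampling time. The answer is expressed through the \emph{damping ratios}
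\begin{equation}\label{eq:xi}
\xi_i:=\frac{\beta_i-\tau^2\alpha_i/4}{\tau\sqrt{2\alpha_i\zeta_i}} .
\end{equation}
Throughout, the leader's speed is constant, the desired spacing is safe at that speed, and the reaction time is at least $\tau$. We make three contributions.
\begin{itemize}
\item[(1)] For horizon one and safety constraints only, the closed loop is globally exponentially stable if $\xi_i\ge1$ for all $i$, whatever the relative sizes of the weights of different vehicles. For weights from a fixed finite set, the error at time $k$ is at most $Ce^{-ck/n}$ times the initial error, with $C,c$ independent of $n$ and of the safety margin. The order $1/n$ is optimal. The proof allows a quantified amount of underdamping, enough for the horizon-one weights of \cite{SKD}.
\item[(2)] For the same model and every $n\ge3$, no smaller lower bound on the damping ratios guarantees convergence. Given $\xi\in(0,1)$, we construct weights with $\xi_2=\xi$ and $\xi_i=1$ for $i\ne2$. For every positive margin there is an open set of safe initial states from which the whole platoon slows down and speeds up forever. The constraint free closed loop is nevertheless Schur stable.
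\item[(3)] For the complete model of \cite{SKD}, with any horizon and sufficiently small later-stage weights, the weights in (1) give a ball of attraction that does not depend on the margin. The weights in (2) give oscillations for all small positive margins.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:mpc} describe the platoon and the MPC. Section~\ref{sec:stable} proves stability, and Section~\ref{sec:osc} constructs the oscillations. Section~\ref{sec:num} evaluates the stability condition on published weights, and Section~\ref{sec:concl} concludes.

\section{Vehicle Dynamics, Constraints, and Speed Margin}\label{sec:model}

We use the model of \cite{SKD}, with the sampling time as the unit of time. A general $\tau$ is recovered by replacing $\alpha_i$ with $\tau^2\alpha_i$ and the reaction time $r$ with $r/\tau$. A superscript $+$ denotes the value at the next time, $[a]_\pm:=\max\{\pm a,0\}$, and $\|\cdot\|$ is the Euclidean norm. Vehicle $0$ is the leader, and vehicles $1,\dots,n$ are controlled. Positions, speeds and accelerations satisfy
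\[
x_i^+=x_i+v_i+\tfrac12u_i,\qquad v_i^+=v_i+u_i .
\]

\noindent{\bf Constraints.} Each controlled vehicle has the acceleration and speed limits
\begin{equation}\label{eq:box}
a_{\min}\le u_i\le a_{\max},\qquad v_{\min}\le v_i\le v_{\max},
\end{equation}
where $a_{\min}<0<a_{\max}$, and the safety distance constraint
\begin{equation}\label{eq:safe}
x_{i-1}-x_i\ge h(v_i),\qquad h(v):=L+rv+\frac{(v-v_{\min})^2}{2|a_{\min}|}\quad\text{for } v\in[v_{\min},v_{\max}].
\end{equation}
We continue $h$ outside $[v_{\min},v_{\max}]$ by its tangent lines at the endpoints. Then $h$ is convex and $C^1$ on $\mathbb R$, and $r\le h'\le\bar r:=h'(v_{\max})$.

\medskip
\noindent{\bf Speed margin.} Let $\Delta$ be the desired spacing. The \emph{margin} $m:=h^{-1}(\Delta)-v_0$ is the amount by which a vehicle at spacing $\Delta$ may exceed the leader's speed. We vary $m$ by varying $\Delta$. The following assumption holds throughout.
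\begin{itemize}
\item[\bf A.1] $r\ge1$, the leader has a constant speed $v_0\in(v_{\min},v_{\max})$, and $m\ge0$.
\end{itemize}
The condition $r\ge1$ is the one used for sequential feasibility in \cite{GSD,SKD}.

Put $z_i:=x_{i-1}-x_i-\Delta$, $y_i:=v_{i-1}-v_i$, $w_i:=u_{i-1}-u_i$ and $q_i:=z_i+y_i/2$. We take $\xb:=(q,y)\in\mathbb R^{2n}$ as the state. Then
\[
q^+=q+y^+,\qquad z^+=q+\tfrac12y^+,\qquad w=y^+-y,\qquad \tv_i:=v_i-v_0=-\sum_{j\le i}y_j .
\]
With $H(v):=h(v_0+v)-\Delta$, the constraint \eqref{eq:safe} reads $z_i\ge H(\tv_i)$. Note that $H(0)\le H(m)=0$.

\section{Model Predictive Control under Safety Distance Constraints}\label{sec:mpc}

At time $k$, the MPC with horizon $p$ minimizes
\[
\frac12\sum_{s=1}^p\sum_{i=1}^n\Big(\alpha_i^s z_i(k+s)^2+\beta_i^s y_i(k+s)^2+\zeta_i^s w_i(k+s-1)^2\Big)
\]
subject to \eqref{eq:box} and \eqref{eq:safe} at the $p$ predicted steps, and applies the first input. We call this the \emph{full model} and denote its closed loop map by $F$.
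\begin{itemize}
\item[\bf A.2] The first-stage weights $(\alpha_i,\beta_i,\zeta_i):=(\alpha_i^1,\beta_i^1,\zeta_i^1)$ are positive. For $s\ge2$, $\alpha_i^s,\beta_i^s\ge0$ and $\zeta_i^s>0$.
\end{itemize}
Let $\eta$ be the largest weight with $s\ge2$, and let $\eta=0$ if $p=1$. Small later-stage weights are the design recommended in \cite{SKD}.

\subsection{The Reduced Model and Its Optimality Conditions}

The \emph{reduced model} has $p=1$ and omits \eqref{eq:box}. Define
\[
d_i:=\frac{\alpha_i}4+\beta_i+\zeta_i,\qquad b_i:=2\zeta_i+\beta_i-\frac{\alpha_i}4,\qquad \bar y_i:=\frac{\zeta_iy_i-\alpha_iq_i/2}{d_i}.
\]
Up to a constant in the objective function, the reduced model is
\begin{equation}\label{eq:red}
\min_{y^+}\ J(y^+;\xb):=\frac12\sum_{i=1}^nd_i(y_i^+-\bar y_i)^2\quad\text{subject to}\quad q_i+\tfrac12y_i^+\ge H(\tv_i^+),\quad i=1,\dots,n.
\end{equation}
Since $H'\ge1$,
\begin{equation}\label{eq:repair}
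\text{increasing $y_1^+$ by $t\ge0$ increases the slack of every constraint by at least $t$.}
\end{equation}
Hence \eqref{eq:red} is strictly feasible for every $\xb$ and has a unique solution. Denote its closed loop map by $\Phi:\mathbb R^{2n}\to\mathbb R^{2n}$. Write $H_j':=H'(\tv_j^+)$. There are multipliers $\mu_i\ge0$, vanishing on inactive constraints, such that
\begin{equation}\label{eq:kkt}
f_i:=\frac{\alpha_i}2q_i+\Big(\beta_i+\frac{\alpha_i}4\Big)y_i^++\zeta_iw_i=\frac{\mu_i}2+\sum_{j\ge i}H_j'\mu_j\ \ge0 .
\end{equation}
Along a trajectory, with $q(-1):=q(0)-y(0)$,
\begin{equation}\label{eq:rec}
f_i(k)=d_iq_i(k+1)-b_iq_i(k)+\zeta_iq_i(k-1).
\end{equation}

\begin{remark}\rm
We also have $f_i=\frac{\alpha_i}2q_i^++(\beta_i-\frac{\alpha_i}4)y_i^++\zeta_iw_i$. This is the backward Euler scheme for an oscillator with mass $\zeta_i$, damping $\beta_i-\alpha_i/4$ and stiffness $\alpha_i/2$, whose damping ratio is \eqref{eq:xi}. By \eqref{eq:kkt}, an active constraint pushes open its own gap and every gap ahead of it.
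\end{remark}

\subsection{Comparison with the Full Model}

In the next two lemmas, $C$ depends only on $n$, $p$ and the first-stage weights. In particular, it does not depend on $m$.

\begin{lemma}\label{lem:cont}
For all $\xb,\xb'$, we have $\|\Phi(\xb)\|\le C\|\xb\|$ and $\|\Phi(\xb)-\Phi(\xb')\|^2\le C\|\xb-\xb'\|(\|\xb\|+\|\xb'\|)$.
\end{lemma}

\begin{proof}
By \eqref{eq:repair} and $H(0)\le0$, the point $y^+=\|q\|\mathbf e_1$ is feasible. This gives the first bound.

Let $y_*,y_*'$ be the minimizers at $\xb,\xb'$, and put $a:=\|\xb-\xb'\|(\|\xb\|+\|\xb'\|)$. The point $\widehat y:=y_*+\|q-q'\|\mathbf e_1$ is feasible at $\xb'$, and $J(\widehat y;\xb')\le J(y_*;\xb)+Ca$. Exchanging the two states gives $J(y_*;\xb)\le J(y'_*;\xb')+Ca$. Thus $\widehat y$ is within $2Ca$ of the optimal value at $\xb'$. Strong convexity bounds $\|\widehat y-y_*'\|^2$ by a multiple of $a$. Since $\|\xb-\xb'\|^2\le a$, the second bound follows.
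\end{proof}

\begin{lemma}\label{lem:full}
Suppose the first $p$ steps of the $\Phi$-trajectory from $\xb$ satisfy \eqref{eq:box}. Then the full model is feasible at $\xb$, and $\|F(\xb)-\Phi(\xb)\|\le C\sqrt\eta\,\|\xb\|$.
\end{lemma}

\begin{proof}
These $p$ steps form a feasible plan. By Lemma~\ref{lem:cont}, its stages $s\ge2$ cost at most $C\eta\|\xb\|^2$. The first move of the optimal plan is feasible for \eqref{eq:red}, and its first-stage cost therefore exceeds the minimum by at most $C\eta\|\xb\|^2$. Strong convexity of $J$ gives the result.
\end{proof}

\section{Stability Analysis of the Constrained Closed Loop Dynamics}\label{sec:stable}

We will show that constraint $i$ can add energy to the platoon only while $q_i<0$. Since $f_i\ge0$, the first task is to bound how far an oscillator can undershoot under a nonnegative force. The order preserving property of overdamped oscillators is classical; see, e.g., \cite{BM}. Nonnegative impulse responses are used for collision avoidance in linear platoons in \cite{Lunze}.

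\subsection{Undershoot of a Single Gap}

Fix a positive triple $(\alpha,\beta,\zeta)$ and drop the index $i$. The polynomial $d\lambda^2-b\lambda+\zeta$ is Schur stable, because $0<\zeta<d$ and its values at $1$ and $-1$ are $\alpha/2$ and $4\zeta+2\beta$. Its discriminant is $2\alpha\zeta(\xi^2-1)$. Define
\[
g_{-1}=0,\qquad g_0=1,\qquad d\,g_j=b\,g_{j-1}-\zeta g_{j-2}\quad(j\ge1).
\]
If every $g_j$ is nonnegative, set $\gamma:=0$. Otherwise let $T$ be the first index with $g_T<0$, and set $\gamma:=(T+1)(\zeta g_{T-1}/d-g_T)$. The \emph{undershoot index} of the triple is
\[
\Gamma:=\gamma\sqrt{\Big(1+\frac{\alpha}{4\beta}\Big)^2+\frac{2\zeta}{\beta}} .
\]
Both $\xi$ and $\Gamma$ are unchanged when the triple is multiplied by a positive number. If $\xi\ge1$, both roots of the polynomial lie in $(0,1)$. Then $(g_j)$ is a convolution of two positive geometric sequences, so that
\[
\xi\ge1\quad\Longrightarrow\quad\Gamma=0 .
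\]

\begin{lemma}\label{lem:under}
Let a scalar sequence $q$ satisfy \eqref{eq:rec} with $f(k)\ge0$ for all $k\ge0$, and let $y(k)=q(k)-q(k-1)$. There is $C$, depending only on the triple, such that for every $N\ge1$,
\[
\Big(\sum_{k=0}^N[q(k)]_-^2\Big)^{1/2}\le\gamma\Big(\sum_{k=1}^Ny(k)^2\Big)^{1/2}+C\|(q(0),y(0))\| .
\]
\end{lemma}

\begin{proof}
By Schur stability, the free response and its differences have $\ell_2$ norms at most $C\|(q(0),y(0))\|$. After subtracting the free response, we may assume that $q(k)=0$ for $k\le0$ and $f(k)=0$ for $k<0$.

If every $g_j$ is nonnegative, then $q\ge0$ and we are done. Otherwise put $c_1:=-g_T>0$ and $c_2:=\zeta g_{T-1}/d\ge0$. Solving \eqref{eq:rec} over $T$ steps gives
\[
q(k)+c_1q(k-T)+c_2q(k-T-1)=\frac1d\sum_{j=0}^{T-1}g_jf(k-1-j)\ge0 .
\]
Hence $(1+c_1+c_2)q(k)\ge-(c_1+c_2)\sum_{j=0}^T|y(k-j)|$. The triangle inequality in $\ell_2$ completes the proof.
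\end{proof}

\subsection{Exponential Stability of the Platoon}

\begin{proposition}\label{prop:stable}
Let $\mathcal T$ be a finite set of positive triples, each with $\Gamma<r+\frac12$; this holds in particular if each has $\xi\ge1$. There are $C,c>0$, depending only on $\mathcal T$, $r$ and $\bar r$, with the following property. For every $n$, every choice of $(\alpha_i,\beta_i,\zeta_i)\in\mathcal T$ and every $m\ge0$, all trajectories of the reduced model satisfy
\[
\|\xb(k)\|\le Ce^{-ck/n}\|\xb(0)\|\quad\text{for all }k\ge0,\qquad\qquad\sum_{k=0}^\infty\|y(k)\|^2\le C\|\xb(0)\|^2 .
\]
\end{proposition}

\begin{proof}
The constant $C$ may change from line to line. For each step, define
\[
E:=\sum_i\Big(\frac{\alpha_i}4q_i^2+\frac{\zeta_i}2y_i^2\Big),\quad D_i:=\beta_i(y_i^+)^2+\frac{\zeta_i}2w_i^2,\quad D:=\sum_iD_i,\quad W:=\sum_i\mu_i[q_i]_+ .
\]

\noindent{\bf Step 1: energy balance.} Multiplying \eqref{eq:kkt} by $y_i^+$ and summing over $i$ gives
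\[
E^+-E+D=\sum_if_iy_i^+=\sum_i\mu_i\big(\tfrac12y_i^+-H_i'\tv_i^+\big).
\]
Convexity and $H(0)\le0$ imply $H_i'\tv_i^+\ge H(\tv_i^+)$. If $\mu_i>0$, then $H(\tv_i^+)=q_i+y_i^+/2$. Therefore
\begin{equation}\label{eq:energy}
E^+-E+D+W\le\sum_i\mu_i[q_i]_- .
\end{equation}

\noindent{\bf Step 2: energy supplied by the constraints.} Put $K_i:=(\beta_i+\alpha_i/4)^2/\beta_i+2\zeta_i$, so that $\Gamma_i=\gamma_i\sqrt{K_i/\beta_i}$. By \eqref{eq:kkt} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:force}
\big|f_i-\tfrac12\alpha_iq_i\big|\le\sqrt{K_iD_i}.
\end{equation}
Thus $(r+\frac12)\mu_i\le f_i\le\sqrt{K_iD_i}$ whenever $q_i<0$. Let $\Sigma_i:=\sum_{k<N}D_i(k)$ and $\Sigma:=\sum_i\Sigma_i$. Lemma~\ref{lem:under} yields
\[
\Big(r+\frac12\Big)\sum_{k<N}\mu_i(k)[q_i(k)]_-\le\sqrt{K_i\Sigma_i}\,\Big(\gamma_i\sqrt{\Sigma_i/\beta_i}+C\|(q_i(0),y_i(0))\|\Big).
\]
Set $\kappa:=\max_{\mathcal T}\Gamma/(r+\frac12)<1$. Summed over $k<N$, the right side of \eqref{eq:energy} is at most
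\[
\kappa\Sigma+C\|\xb(0)\|\sqrt\Sigma\le\tfrac{1+\kappa}2\Sigma+C\|\xb(0)\|^2 .
\]
Consequently, for every $N$,
\begin{equation}\label{eq:bound}
\|\xb(N)\|^2+\sum_{k<N}\big(D(k)+W(k)\big)\le C\|\xb(0)\|^2 .
\end{equation}
Since $y_i^2=(y_i^+-w_i)^2\le CD_i$, this proves the second assertion.

\medskip
\noindent{\bf Step 3: decay.} Let $M:=\sum_jH_j'\mu_j$. From \eqref{eq:kkt} and \eqref{eq:force},
\[
\tfrac12M^2\le\sum_iH_i'\mu_i\sum_{j\ge i}H_j'\mu_j\le\sum_iH_i'\mu_if_i\le CW+CM\sqrt D .
\]
Hence $M^2\le C(D+W)$. Moreover $0\le f_i\le\frac32M$, so \eqref{eq:force} gives $q_i^2\le C(M^2+D_i)$. It follows that $\|\xb\|^2\le Cn(D+W)$.

Applying \eqref{eq:bound} from time $k$ shows that $\|\xb(N)\|^2\le C\|\xb(k)\|^2$ for $k<N$. Thus
\[
N\|\xb(N)\|^2\le C\sum_{k<N}\|\xb(k)\|^2\le Cn\|\xb(0)\|^2 .
\]
With this last constant, the norm of the state is at least halved every $\lceil4Cn\rceil$ steps. The intermediate times are controlled by \eqref{eq:bound}.
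\end{proof}

\begin{remark}\rm
The order $1/n$ is optimal. Give all vehicles the same triple with $\xi\ge1$, and take $m=0$, $q(0)=\mathbf 1$ and $y(0)=0$. Let $\lambda_1,\lambda_2\in(0,1)$ be the roots. The common free response satisfies $q(k)-\lambda_1q(k-1)=\lambda_2^k(1-\lambda_1)$, so it is positive. By \eqref{eq:kkt}, $f_n\le\frac32f_j$ for all $j$. Since $g\ge0$, we get $0\le q_n\le\frac32q_j$ at all times. The sum $U:=\sum_jq_j$ therefore satisfies
\[
U-U^+=\tv_n^+\le z_n^+\le\frac3{4n}(U+U^+).
\]
Hence $\|\xb(k)\|\ge U(k)/\sqrt n\ge\big(\frac{4n-3}{4n+3}\big)^k\|\xb(0)\|$. Without constraints, the decay rate would not depend on $n$.
\end{remark}

A constraint free analysis of the full model applies on a ball that shrinks to a point as $m\to0$. The next result removes this dependence.

\begin{corollary}\label{cor:stable}
Fix $n$, $p$, and first-stage weights with $\Gamma_i<r+\frac12$ for all $i$. There are $\eta_0,R_0,C,c>0$ such that, for all $m\ge0$ and $\eta\le\eta_0$, every trajectory of the full model with $\|\xb(0)\|\le R_0$ is defined for all $k$ and satisfies $\|\xb(k)\|\le Ce^{-ck}\|\xb(0)\|$.
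\end{corollary}

\begin{proof}
By Lemma~\ref{lem:cont} and A.1, the hypothesis of Lemma~\ref{lem:full} holds on a ball about the origin that is independent of $m$. By Proposition~\ref{prop:stable}, there is $N$ with $\|\Phi^N(\xb)\|\le\|\xb\|/4$ for all $\xb$ and $m$. Let $\eta\le1$ and let $R_0$ be small. For $\|\xb\|\le R_0$ and $j\le N$, induction with Lemmas~\ref{lem:cont} and~\ref{lem:full} shows that $F^j(\xb)$ stays in the first ball, has norm at most $C\|\xb\|$, and satisfies
\[
\|F^j(\xb)-\Phi^j(\xb)\|\le C\eta^{2^{-j}}\|\xb\| .
\]
For small $\eta$, this gives $\|F^N(\xb)\|\le\|\xb\|/2$, and the argument can be repeated.
\end{proof}

\section{Persistent Oscillations below Critical Damping}\label{sec:osc}

We now show that one underdamped vehicle can prevent convergence, however close its damping ratio is to one. The statement allows an error at each step. It therefore also covers a distributed solver that is stopped at a small tolerance.

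\begin{proposition}\label{prop:osc}
There is $C_0$, depending only on $\bar r$, with the following property. Let $n\ge3$ and $\xi\in(0,1)$, and let $\Lambda$ be sufficiently large. Then there exist positive weights with
\[
\xi_2=\xi,\qquad \xi_i=1\quad(i\ne2),
\]
a compact set $\Kcal\subset\mathbb R^{2n}$ with nonempty interior, and constants $\delta,R>0$ and $N\in\mathbb N$, all independent of $m$, such that the following holds for every $m>0$. The states in $m\Kcal$ satisfy \eqref{eq:safe} strictly, and every sequence with
\begin{equation}\label{eq:pseudo}
\xb(0)\in m\Kcal,\qquad\|\xb(k+1)-\Phi(\xb(k))\|\le\delta m\quad(k\ge0)
\end{equation}
has these properties.
\begin{itemize}
\item[(i)] Any $N$ consecutive times include one at which $v_i<v_0-\Lambda m$ for all $i\ge1$, and one at which $v_i>v_0+m/2$ for all $i\ge1$.
\item[(ii)] At all times, $\|\xb\|\le Rm$, $\ v_0-C_0\Lambda m<v_i<v_0+2m$, and $|v_i^+-v_i|<2m$.
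\end{itemize}
\end{proposition}

In the construction, errors in gap $1$ are cheap, errors in gaps $3,\dots,n$ are expensive, and gap $2$ responds slowly. When gap $2$ undershoots, its safety constraint demands a lower speed. The cheapest response is to slow vehicle $1$, which opens a large first gap. That gap cannot close quickly, because the constraint of vehicle $3$ caps the speed at about $v_0+m$. The optimizer therefore transfers part of the excess to gap $2$, which later undershoots again. We first establish this cycle in a continuous-time limit.

\subsection{A Limiting Differential Inclusion}

Fix $\xi\in(0,1)$, put $\nu:=\sqrt{1-\xi^2}$, and let $\Omega>0$. Consider locally Lipschitz functions $X\ge0$, $Y$, $Z$ on $[0,\infty)$ that satisfy, almost everywhere,
\begin{equation}\label{eq:incl}
\begin{gathered}
\dot Z=Y,\qquad X\le\dot Y+2\xi Y+Z\le\tfrac32X,\qquad \Omega^3[Z]_-/\bar r-1\le\dot X\le\Omega^3[Z]_-,\\
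\dot Y+2\xi Y+Z=X\ \text{ on }\{Z>0\},\qquad\dot X=-1\ \text{ on }\{Z>0,\ X>0\}.
\end{gathered}
\end{equation}
Here $X$ and $Z$ will represent the errors in gaps $1$ and $2$.

\begin{lemma}\label{lem:cycle}
There are $C_1>1$, depending only on $\bar r$, constants $c_0,t_0>0$, and a closed disc $B\subset\{(Z,Y):Z>0\}$ with center $P$ and radius $\rho$, such that the following holds. For every sufficiently large $\Omega$ there is $\bar t$ such that every solution of \eqref{eq:incl} with $X(0)=0$ and $(Z,Y)(0)\in B$ has a time $t_*\in[t_0,\bar t\,]$ for which
\begin{itemize}
\item[(a)] $\|(Z,Y)(t_*)-P\|\le\rho/4$, and $X=0<Z$ on $[t_*-t_0,t_*]$;
\item[(b)] $c_0/C_1\le\Omega\max_{[0,t_*]}[Z]_-\le2C_1c_0$;
\item[(c)] $X$ and $Z$ are both positive at some time in $(0,t_*)$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a solution of $\ddot Z+2\xi\dot Z+Z=0$ a free orbit. Choose $t_0$ so that the free orbit from $(Z,Y)=(2\xi,-1)$ has $Z>0$ on $[0,t_0]$, and let $P$ be its value at $t_0$. Because $\xi<1$, every free orbit starting in $\{Z>0\}$ reaches $Z=0$ within time $\pi/\nu$, with $Y=-c<0$. The crossing is transversal, so $c$ depends continuously on the initial point. Choose $c_0$ and a small disc $B$ about $P$ on which $c\in[c_0,2c_0]$.

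\medskip
\noindent{\bf Phase 1: free motion.} While $Z>0$ we have $\dot X\le0$, so $X$ remains zero. The solution follows a free orbit until a time $t_1\le\pi/\nu$ at which $(X,Y,Z)=(0,-c,0)$.

\medskip
\noindent{\bf Phase 2: undershoot.} Put $\mathsf z(s):=\Omega Z(t_1+s/\Omega)/c$ and $\mathsf x(s):=X(t_1+s/\Omega)/(c\Omega)$. Then $(\mathsf z,\mathsf z',\mathsf x)(0)=(0,-1,0)$, and
\[
\mathsf x\le\mathsf z''+\frac{2\xi}{\Omega}\mathsf z'+\frac{\mathsf z}{\Omega^2}\le\frac32\mathsf x,\qquad
\frac{[\mathsf z]_-}{\bar r}-\frac1{c\Omega^2}\le\mathsf x'\le[\mathsf z]_- .
\]
By Gronwall's inequality and the Arzel\`a--Ascoli theorem, any sequence of such triples $(\mathsf z,\mathsf z',\mathsf x)$ with $\Omega\to\infty$ has a locally uniformly convergent subsequence. Its limit belongs to the set $\mathcal S$ of solutions of
\[
\mathsf x\le\mathsf z''\le\tfrac32\mathsf x,\qquad[\mathsf z]_-/\bar r\le\mathsf x'\le[\mathsf z]_-,\qquad(\mathsf z,\mathsf z',\mathsf x)(0)=(0,-1,0).
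\]
The set $\mathcal S$ is compact in the same topology and depends only on $\bar r$.

For a member of $\mathcal S$, the function $\mathsf x$ is nondecreasing and is positive for $s>0$. Thus $\mathsf z$ is strictly convex, tends to $+\infty$, and has exactly one positive zero $s_*$, which is simple. The four numbers
\[
s_*,\qquad\mathsf z'(s_*),\qquad\mathsf x(s_*),\qquad\max_{[0,s_*]}[\mathsf z]_-
\]
are positive and continuous on $\mathcal S$. They therefore lie in $(1/C_1,C_1)$ for some $C_1=C_1(\bar r)$. Since the zeros $0$ and $s_*$ are simple, the same bounds hold for the rescaled solutions, with $s_*$ their first positive zero, once $\Omega$ is large.

So $Z$ satisfies the bounds in (b) during this phase. Within time $C_1/\Omega$, the solution reaches
\[
Z=0,\qquad Y=Y_0\in(0,2C_1c_0],\qquad X=A\in[c_0\Omega/C_1,\ 2C_1c_0\Omega].
\]

\noindent{\bf Phase 3: catching up.} Measure time from this point. Let $\phi(t):=e^{-\xi t}\sin(\nu t)/\nu$ and
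\[
I(t):=\int_0^t\phi=1-e^{-\xi t}\Big(\cos\nu t+\frac\xi\nu\sin\nu t\Big).
\]
Since $Y_0>0$, $Z$ is positive for small $t>0$. As long as $Z>0$ and $t\le A$, we have $X=A-t$ and
\begin{equation}\label{eq:ramp}
Z(t)=Y_0\phi(t)+\int_0^t\phi(t-t')(A-t')\,dt'=(Y_0+1)\phi(t)+(A+2\xi)I(t)-t .
\end{equation}
For large $\Omega$, and hence large $A$, this function is positive on all of $(0,A]$. To see this, note that $I(t)\ge I_*:=1-e^{-2\pi\xi/\nu}>0$ for $t\ge\pi/\nu$, and consider three ranges.
\begin{itemize}
\item On $(0,\pi/\nu]$, the first expression in \eqref{eq:ramp} is positive.
\item On $[\pi/\nu,AI_*/2]$, the second expression is at least $AI_*/2-(Y_0+1)/\nu>0$.
\item On $[AI_*/2,A]$, it equals $A-t+2\xi+o(1)$, and its derivative is $-1+o(1)$. Both errors are $O(Ae^{-\xi AI_*/2})$.
\end{itemize}
Thus \eqref{eq:ramp} holds up to $t=A$, which proves (c). At that time, $X=0$ and $(Z,Y)=(2\xi,-1)+o(1)$, uniformly over all solutions.

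For large $\Omega$, the solution then follows a free orbit in $\{Z>0\}$ for a further time $t_0$, and ends within $\rho/4$ of $P$. Let $t_*$ be this final time. Then (a) holds, and (b) holds because $Z$ is negative only in Phase 2. The total duration is at most $\bar t:=\pi/\nu+C_1/\Omega+2C_1c_0\Omega+t_0$.
\end{proof}

\subsection{Construction of the Weights}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Replacing $\xb$ with $\xb/m$ and $H$ with $H(m\,\cdot)/m$ reduces the problem to $m=1$. The new $H$ belongs to the set $\Hcal$ of convex functions with $H(1)=0$ and slopes in $[1,\bar r]$. This set is compact under locally uniform convergence. All choices below are uniform over $\Hcal$, and hence independent of $m$. For nonsmooth $H$, the numbers $H'_j$ denote subgradients.

Put $C_0:=5\bar rC_1^2$ and define $\Omega$ by $\Lambda=c_0\Omega^2/(2\bar rC_1)$. Take $\Lambda\ge2$ so large that Lemma~\ref{lem:cycle} applies. Its part (b) becomes
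\begin{equation}\label{eq:depth}
2\bar r\Lambda\le\Omega^3\max_{[0,t_*]}[Z]_-\le4\bar rC_1^2\Lambda\le C_0\Lambda-2 .
\end{equation}
For $\eps,\theta>0$, put $\ell:=(\Omega\eps)^3$ and choose
\begin{equation}\label{eq:weights}
(\alpha_i,\beta_i,\zeta_i):=
\begin{cases}
\ell\,(2,\ \frac12+2\theta,\ \theta^2),&i=1,\\[2pt]
(2\eps^2,\ 2\xi\eps+\frac12\eps^2,\ 1),&i=2,\\[2pt]
\theta^{-1}(2,\ \frac12+2\theta,\ \theta^2),&i\ge3.
\end{cases}
\end{equation}
These weights have the required damping ratios. We will fix $\eps$ first, and then $\theta$ and $\delta$. Write $\Phi_\theta$ for the closed loop map.

\medskip
\noindent{\bf Step 1: the limit $\theta\to0$.} For $i\ne2$ we have $\bar y_i=(\theta^2y_i-q_i)/(1+\theta)^2\to-q_i$. Also $d_1\to\ell$, and $d_i\to\infty$ for $i\ge3$. Define $\Phi_0$ by setting $y_i^+=-q_i$ for $i\ge3$ and minimizing
\[
\tfrac12\ell(q_1+y_1^+)^2+\tfrac12d_2(y_2^+-\bar y_2)^2
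\]
over $(y_1^+,y_2^+)$, subject to all constraints of \eqref{eq:red}. This problem is strictly feasible by \eqref{eq:repair}.

We claim that $(\theta,H,\xb)\mapsto\Phi_\theta(\xb)$, defined for $\theta\ge0$, is continuous at every point with $\theta=0$. Take a sequence converging to such a point. In the minimizer of the limit problem, replace the entries $i\ge3$ by the current values of $\bar y_i$, and increase the first entry by $o(1)$. By \eqref{eq:repair}, this gives feasible points whose costs tend to the optimal value of the limit problem. The minimizers along the sequence are therefore bounded, and they satisfy $y_i^+-\bar y_i\to0$ for $i\ge3$. Each of their cluster points is feasible and optimal for the limit problem. Uniqueness proves the claim.

\medskip
\noindent{\bf Step 2: equations for $\Phi_0$.} The subspace on which $q_i=y_i=0$ for all $i\ge3$ is invariant under $\Phi_0$. On it, the constraints $i\ge3$ all read $H(\tv_2^+)\le0$, so we keep only constraint $3$. Together with constraint $2$, it says
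\[
\tv_2^+\le\psi(z_2^+),\qquad\psi(z):=\min\{1,H^{-1}(z)\}.
\]
The function $\psi$ is $1$-Lipschitz, and $1-[z]_-\le\psi(z)\le1-[z]_-/\bar r$.

We omit constraint $1$ for now and verify it in Step 3. The optimality conditions are then
\[
\ell q_1^+=H_2'\mu_2+H_3'\mu_3,\qquad f_2=\ell q_1^++\tfrac12\mu_2 .
\]
Thus $q_1^+\ge0$, and $f_2=\sigma\ell q_1^+$ for some $\sigma\in[1,\frac32]$. If $z_2^+>0$, constraint $2$ is inactive and we may take $\sigma=1$. If $q_1^+>0$, some constraint is active and $\tv_2^+=\psi(z_2^+)$. Since $\tv_2^+=q_1-q_1^+-y_2^+$, we obtain
\begin{equation}\label{eq:minrule}
\tv_2^+=\min\{q_1-y_2^+,\ \psi(z_2^+)\},\qquad q_1^+=[\,q_1-y_2^+-\psi(z_2^+)\,]_+ .
\end{equation}
Introduce $X:=\eps q_1$, $Y:=y_2/(\eps\Omega^3)$ and $Z:=q_2/\Omega^3$. Using $f_2=\eps^2q_2^++2\xi\eps y_2^++w_2$, we find
\begin{equation}\label{eq:euler}
\begin{gathered}
Z^+=Z+\eps Y^+,\qquad Y^+=Y+\eps(\sigma X^+-2\xi Y^+-Z^+),\\
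X^+=\Big[X-\eps\,\psi\big(\tfrac12\Omega^3(Z+Z^+)\big)-\eps^2\Omega^3Y^+\Big]_+ .
\end{gathered}
\end{equation}

\noindent{\bf Step 3: one cycle of $\Phi_0$.} Let $\Kcal_0$ be the set of states with $(Z,Y)\in B$ and $q_i=y_i=0$ for $i\ne2$. We claim that for small $\eps$, every $H\in\Hcal$ and every $\Phi_0$-trajectory from $\Kcal_0$, there is $k_*\in[2,\bar t/\eps]$ such that
\begin{itemize}
\item[(P1)] at time $k_*$, $q_i=y_i=0$ for $i\ne2$, and $\|(Z,Y)-P\|\le\rho/2$;
\item[(P2)] at some time $k\le k_*$ all $\tv_i\le-\Lambda-\frac12$, and at another all $\tv_i\ge\frac34$;
\item[(P3)] up to time $k_*$, $-C_0\Lambda+1\le\tv_i\le\frac32$ and $|\tv_i^+-\tv_i|\le\frac32$.
\end{itemize}
It suffices to verify this along a subsequence of any sequence $\eps\to0$, with $H$ and the initial state allowed to vary.

The increments in \eqref{eq:euler} are at most $C\eps(1+\|(X,Y,Z)\|+\|(X^+,Y^+,Z^+)\|)$, where $C$ depends only on $\Omega$. By the discrete Gronwall inequality, the linear interpolants in the time $t=\eps k$ are uniformly bounded and uniformly Lipschitz on bounded intervals. A subsequence converges locally uniformly. Summing \eqref{eq:euler} over intervals and passing to the limit shows that the limit solves \eqref{eq:incl}. The two equalities in \eqref{eq:incl} hold because, on a compact interval where the limit has $Z>0$, we eventually have $\sigma=\psi=1$. If the limit also has $X>0$ there, the positive part in \eqref{eq:euler} is eventually inactive.

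Let $t_*$ be given by Lemma~\ref{lem:cycle}, and put $k_*:=\lfloor t_*/\eps\rfloor$. Up to time $k_*$,
\[
y_2=O(\eps),\qquad\tv_1=\tv_2+O(\eps),\qquad\tv_i=\tv_2\quad(i\ge3).
\]

We can now check constraint $1$, which reads $\frac12(q_1+q_1^+)\ge H(\tv_1^+)$ with $\tv_1^+=q_1-q_1^+$. If $q_1\le1$, the right side is nonpositive and the left side is nonnegative. If $q_1>1$, the left side exceeds $\frac12$, while $\tv_2^+\le1$ gives $H(\tv_1^+)\le\bar r|y_2^+|=O(\eps)$. The constraint holds in both cases, so the sequence is a trajectory of $\Phi_0$ up to time $k_*$.

On $[t_*-t_0,t_*]$ we have $\psi=1$, so $X^+\le[X-\eps/2]_+$. Since $X=o(1)$ at the start of this interval, $q_1$ vanishes at times $k_*-1$ and $k_*$. With Lemma~\ref{lem:cycle}(a), this gives (P1).

By \eqref{eq:depth} and \eqref{eq:minrule}, at some time $\tv_2\le1-2\Lambda+o(1)\le-\Lambda-1+o(1)$. By Lemma~\ref{lem:cycle}(c), $\tv_2=1$ at another time. This gives (P2).

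Finally, \eqref{eq:minrule} and $q_1\ge0$ imply
\[
-|y_2|\le\tv_2-\min\{0,\psi(z_2)\}\le1,
\]
and this also holds at time $0$. The term $\min\{0,\psi(z_2)\}$ changes by $O(\eps)$ per step. By \eqref{eq:depth}, it is at least $-C_0\Lambda+2-o(1)$. This gives (P3).

\medskip
\noindent{\bf Step 4: an open set of initial states.} Fix $\eps$ so small that Step 3 applies. We also require that the states in $\Kcal_0$, and their first two successors under the unconstrained version of $\Phi_0$, have $z_i\ge0$ and $\tv_i\le\frac12$ for all $i$. Every safety constraint has slack at least $\frac12$ at these states. For $\omega>0$, define
\[
\Kcal:=\{\xb:\ (Z,Y)\in B,\ \ |q_i|\le\omega\text{ and }|y_i|\le\omega\text{ for }i\ne2\}.
\]
If $\omega$ is small, the states in $\Kcal$ are strictly safe, and their first two steps under $\Phi_0$ are unconstrained. Two unconstrained steps make $q_i=y_i=0$ for $i\ne2$. A trajectory from $\Kcal$ therefore coincides with one from $\Kcal_0$ from time $2$ on, and differs from it by $O(\omega)$ before. Fix $\omega$ so that the inequalities in (P2) and (P3) are affected by at most $\frac18$. By (P1), the state at time $k_*$ lies at a uniformly positive distance from the complement of $\Kcal$.

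By Step 1 and the compactness of $\Hcal$ and $\Kcal$, these trajectories are uniformly bounded for $\bar t/\eps$ steps. For the same reasons, if $\theta$ and $\delta$ are small, every sequence satisfying \eqref{eq:pseudo} with $\Phi=\Phi_\theta$ stays as close as we wish, during those steps, to the $\Phi_0$-trajectory with the same initial state. Such a sequence satisfies (ii) up to time $k_*$, passes through both events in (i), and is back in $\Kcal$ at time $k_*$. Repeating the argument proves the proposition with $N:=2\lceil\bar t/\eps\rceil+1$.
\end{proof}

\begin{remark}\label{rem:modes}\rm
The same weights show that Proposition~\ref{prop:stable} does not follow from a Lyapunov function common to the linear parts of all active sets. Take $n=2$, an affine $H$ of slope $r$, and the weights \eqref{eq:weights} with $\xi\ge1$. Consider the affine dynamics in which only constraint $2$ is active. At $\theta=0$, the computation leading to \eqref{eq:euler} shows that its linear part in $(X,Y,Z)$ is $I_3+\eps G+O(\eps^2)$, where $G$ has the characteristic polynomial
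\[
\lambda^3+2\xi\lambda^2+\lambda+\Big(1+\frac1{2r}\Big)\frac{\Omega^3}{r}.
\]
For large $\Omega$, this polynomial has roots with positive real part. The linear part is therefore unstable for small $\eps$ and then small $\theta$. Yet the closed loop is globally exponentially stable, since the proof of Proposition~\ref{prop:stable} uses only convexity of $H$, its slope bounds, and $H(0)\le0$.
\end{remark}

\subsection{Oscillations in the Full Model}

\begin{corollary}\label{cor:osc}
Take the first-stage weights of Proposition~\ref{prop:osc} and any horizon $p$. There is $\eta_0>0$ such that the following holds whenever $\eta\le\eta_0$ and
\begin{equation}\label{eq:msmall}
0<m\le\min\Big\{\frac{v_0-v_{\min}}{C_0\Lambda},\ \frac{v_{\max}-v_0}2,\ \frac{a_{\max}}2,\ \frac{|a_{\min}|}2\Big\}.
\end{equation}
The origin is locally exponentially stable for the full model. However, every trajectory of the full model from $m\Kcal$ is defined for all $k$, satisfies (i) and (ii) of Proposition~\ref{prop:osc}, and never reaches an acceleration or speed limit.
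\end{corollary}

\begin{proof}
Near the origin no constraint is active, and $\Phi$ is a Schur stable linear map. Lemma~\ref{lem:full} gives the first assertion for small $\eta$.

Suppose a trajectory of the full model satisfies \eqref{eq:pseudo} up to time $k$. Its continuation by $\Phi$ satisfies \eqref{eq:pseudo} at all times. By (ii) and \eqref{eq:msmall}, this continuation obeys \eqref{eq:box} strictly. Lemma~\ref{lem:full} shows that the full model is feasible at $\xb(k)$, and that
\[
\|F(\xb(k))-\Phi(\xb(k))\|\le C\sqrt\eta\,Rm\le\delta m
\]
if $\eta\le(\delta/CR)^2$. Induction on $k$ completes the proof.
\end{proof}

\begin{remark}\rm
For these fixed weights, the set $m\Kcal$ approaches the origin as $m\to0$, so the conclusion of Corollary~\ref{cor:stable} fails. The oscillations need not be small, either. For each sufficiently small $m$, use the weights corresponding to $\Lambda=(v_0-v_{\min})/(C_0m)$. Every follower then repeatedly falls more than $(v_0-v_{\min})/C_0$ below the leader's speed. This amount depends neither on $m$ nor on how close $\xi$ is to one.
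\end{remark}

\section{Numerical Evaluation of the Stability Condition}\label{sec:num}

The experiments in \cite[Section 6]{SKD} use $n=10$ and $r=\tau=1$\,s. Their physical parameters give $h^{-1}(\Delta)=2+\sqrt{624}\approx26.98$\,m/s, so the margin is $1.98$\,m/s at their cruising speed of $25$\,m/s. For their horizon-one weights, the damping ratios of vehicles $1$ to $6$ are $1.74$, $1.64$, $1.52$, $1.54$, $1.47$ and $1.11$. These vehicles have $\Gamma_i=0$.

The remaining four vehicles are underdamped. Write their characteristic roots as $\sqrt{\zeta/d}\,e^{\pm\mathrm i\vartheta}$ with $\vartheta\in(0,\pi)$. Then $g_j=(\zeta/d)^{j/2}\sin((j+1)\vartheta)/\sin\vartheta$. Using $|\sin T\vartheta-\sin(T+1)\vartheta|\le2\sin(\vartheta/2)$, we get
\[
T=\lfloor\pi/\vartheta\rfloor,\qquad\gamma\le\frac{(T+1)(\zeta/d)^{T/2}}{\cos(\vartheta/2)} .
\]

\begin{table}[ht]
\caption{Undershoot indices of the underdamped horizon-one weights in \cite{SKD}}\label{tab}
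\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$i$&$(\alpha_i,\beta_i,\zeta_i)$&$\xi_i$&$\zeta_i/d_i$&$\vartheta_i$&$T_i$&Upper bound on $\Gamma_i$\\ \hline
7&$(46.95,\ 164.24,\ 298)$&0.912&0.6287&0.0916&34&0.03\\ \hline
8&$(48.30,\ 169.85,\ 402)$&0.801&0.6884&0.1222&25&0.60\\ \hline
9&$(49.65,\ 175.46,\ 454)$&0.768&0.7073&0.1263&24&1.00\\ \hline
10&$(51.00,\ 181.06,\ 480)$&0.761&0.7124&0.1266&24&1.10\\ \hline
\end{tabular}
\end{center}
\end{table}

All bounds in Table~\ref{tab} are below $r+\frac12=1.5$. Proposition~\ref{prop:stable} and Corollary~\ref{cor:stable} therefore apply to this platoon. They also apply to a platoon of any length whose triples are positive multiples of these ten, in any order. We have not estimated $\eta_0$, and we make no claim about the particular later-stage weights used in \cite{SKD}.

\section{Conclusion}\label{sec:concl}

For one-step platoon centered MPC with safety constraints only, under A.1 and with at least three followers, critical damping is the smallest lower bound on the damping ratios that guarantees convergence for all weights. Below it, suitable weights let the safety constraints sustain an oscillation that the constraint free analysis does not detect. For the full model with small later-stage weights, the same threshold determines whether a ball of attraction independent of the margin is guaranteed.

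The threshold is a worst-case statement, as Section~\ref{sec:num} illustrates, and the oscillating examples use weights of very different sizes. We do not know whether a long platoon with identical underdamped weights can oscillate. We also do not know whether critical damping gives global convergence when the acceleration and speed limits become active.

\end{document}
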